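# A Finite-Sample Theory of the Stein Effect for Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the empirical kernel mean embedding can be improved for every distribution in a nonparametric class, at a fixed sample size $n$. The answer depends on the effective dimension of the covariance operator. For every bounded kernel, every $d>1$ and every $n\ge3$, an explicit cubic correction has strictly smaller risk on all distributions of effective dimension at least $d$. Neither condition can be relaxed in general, and the usual scalar shrinkage estimators lack this property. We then give an estimator without tuning parameters that achieves a fraction $1-O(d^{-1/2})$ of the improvement of oracle shrinkage, uniformly in $n$ and in the distribution, assuming only a finite second moment. Finally, when unbounded kernels are allowed, the critical dimension for large samples moves from one to two.

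## 1 Introduction

Kernel methods for testing, generative modelling and learning from distributions represent a probability measure by its mean in a reproducing kernel Hilbert space (Smola et al., 2007). This mean is usually estimated by an empirical average, which attains the minimax rate (Tolstikhin et al., 2017). A minimax estimator can still be beaten everywhere: this happens to the average of Gaussian vectors in three or more dimensions (Stein, 1956; James and Stein, 1961). Since feature spaces are often infinite dimensional, Muandet et al. (2014) proposed that kernel means should also exhibit a *Stein effect*.

A counterpart of the James–Stein theorem has been missing. It would give one estimator that beats the empirical embedding, at a given sample size, whenever the features are spread over enough directions. The difficulty is that kernel features are skewed, their covariance is unknown and anisotropic, and most of their variance may come from rare observations. This paper proves such a theorem and determines how many directions are enough.

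### 1.1 Prior Art

The closest work is that of Muandet et al. (2014, 2016). They show that shrinking the empirical embedding helps if the amount of shrinkage is chosen using the unknown distribution. A fixed amount also helps if the ratio of variance to squared mean has a known positive lower bound. For their data-driven choice, they bound the risk by that of the oracle plus $O(n^{-3/2})$, under moment conditions. For a fixed distribution with nonzero embedding, however, the oracle gains only $O(n^{-2})$. The bound therefore does not decide whether shrinkage helps or hurts.

Utpala and Sriperumbudur (2022) extend this analysis to higher-order integrals, and prove domination for isotropic normal data. Blanchard et al. (2024) approach an oracle as the effective dimension grows. Their remainders are small relative to the risk of the empirical mean, which can be far larger than the oracle's gain.

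Classical domination results restrict the law of the noise. They cover Gaussian noise with known or unknown covariance (Bock, 1975; Gleser, 1986), a fixed location family (Brown, 1966; Evans and Stark, 1996), elliptical noise (Cellier et al., 1989), and high-dimensional noise with a controlled Stein kernel or zero-bias coupling (Fathi et al., 2022). In the opposite direction, stepwise Bayes arguments show that empirical estimators are admissible when all discrete distributions are allowed (Johnson, 1971; Cohen and Kuo, 1985; Meeden et al., 1985; Brown, 1988).

### 1.2 Our Contribution

We replace scalar shrinkage by an operator that cancels the effect of skewness exactly. We also add a third-moment term, which pays for the errors caused by rare observations. This has three consequences. First, for bounded kernels, the empirical embedding is dominated as soon as the effective dimension is bounded away from one and $n\ge3$. Second, we obtain an oracle inequality whose remainder is a vanishing fraction of the oracle's *gain*. Third, for arbitrary kernels and large enough $n$, it suffices that the variance is not concentrated in a plane. We assume no symmetry, no density, and no knowledge of the scale of the covariance.

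Section 2 states the problem. Section 3 gives the obstacles to domination and the two main estimators. Section 4 treats unbounded kernels and multiple samples. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $\mu,\ \rho,\ \Sigma$ | Embedding of $P$, its norm, and the covariance operator |
| $\hat\mu,\ \Delta$ | Empirical embedding and its risk |
| $d(P),\ \mathcal P_d$ | Effective dimension, and the class where it is at least $d$ |
| $G(\tilde\mu,P),\ G^*(P)$ | Gain of an estimator, and gain of the oracle |
| $\hat C,\ \hat\Delta,\ \hat T,\ \hat s$ | Sample statistics defined in (2) |

*Table 1: Notation.*

## 2 Estimation of Kernel Mean Embeddings

Let $k$ be a positive-definite kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(z)=k(z,\cdot)$. Let $z_1,\dots,z_n$ be i.i.d. from a distribution $P$ with $\mathbb E\,k(z,z)<\infty$. Put $X_i=\phi(z_i)$ and

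$$\mu=\mathbb EX_1,\qquad \rho=\|\mu\|,\qquad \Sigma=\mathbb E\,(X_1-\mu)\otimes(X_1-\mu).$$

The *empirical embedding* $\hat\mu=\frac1n\sum_iX_i$ has risk $\Delta=\mathbb E\|\hat\mu-\mu\|^2=\operatorname{tr}\Sigma/n$. The *gain* of an estimator $\tilde\mu=\hat\mu-g$ is

$$G(\tilde\mu,P)=\Delta-\mathbb E\|\tilde\mu-\mu\|^2=\mathbb E\big[2\langle\hat\mu-\mu,g\rangle-\|g\|^2\big].\tag{1}$$

An estimator *dominates* $\hat\mu$ on a class if its gain is nonnegative throughout the class and positive somewhere. If no estimator does so, $\hat\mu$ is *admissible* on that class.

For deterministic $\alpha$, the risk of $(1-\alpha)\hat\mu$ is $(1-\alpha)^2\Delta+\alpha^2\rho^2$. An oracle that chooses $\alpha$ knowing $P$ therefore gains

$$G^*(P)=\frac{\Delta^2}{\Delta+\rho^2}.$$

The *effective dimension* is $d(P)=\operatorname{tr}\Sigma/\|\Sigma\|$, where $\|\Sigma\|$ is the operator norm. We set $d(P)=1$ if $\Sigma=0$, and write $\mathcal P_d=\{P:d(P)\ge d\}$. The class $\mathcal P_1$ is unrestricted.

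## 3 A Theory of Distribution-Free Shrinkage

The analysis has three steps. Section 3.1 shows what cannot be achieved. Section 3.2 proves domination for bounded kernels when $d>1$ and $n\ge3$. Section 3.3 shows how to recover almost all of the oracle's gain.

### 3.1 Obstacles to Domination

Part (i) below adapts the classical stepwise Bayes argument. Parts (ii) and (iii) show that obstacles remain when the effective dimension is large.

**Theorem 1.**

*(i) For every kernel and every $n$, $\hat\mu$ is admissible on $\mathcal P_1$. If $k$ is bounded and continuous on $\mathbb R^p$, it is also admissible on the class of smooth, compactly supported densities.*

*Now let $k(z,z')=e^{-\|z-z'\|^2}$ on $\mathbb R^p$, and let $1\le d<p$.*

*(ii) If $n\le2$, then $\hat\mu$ is admissible on $\mathcal P_d$.*

*(iii) Let $n\ge2$, and let $\hat\alpha$ be a real statistic that is positive whenever the observations are not all equal. Then $(1-\hat\alpha)\hat\mu$ has negative gain at some $P\in\mathcal P_d$.*

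*Proof.* See Section B.1. ∎

Part (iii) covers the positive-part James–Stein rule with estimated variance, and the scalar shrinkage rules of Muandet et al. (2016).

### 3.2 From Scalar to Operator Shrinkage

Let $n\ge3$ and $y_i=X_i-\hat\mu$. Define

$$\hat C=\frac{\sum_iy_i\otimes y_i}{n(n-1)},\qquad\hat\Delta=\operatorname{tr}\hat C,\qquad\hat T=\hat\Delta I-\hat C,\qquad\hat s=\frac{\sum_i\|y_i\|^2y_i}{n(n-1)(n-2)}.\tag{2}$$

Note that $0\preceq\hat T\preceq\hat\Delta I$. Write $\xi=X_1-\mu$.

Scalar shrinkage subtracts a multiple of $\hat\Delta\hat\mu$. Its gain then contains a multiple of $n^{-2}\mathbb E[\|\xi\|^2\langle\xi,\mu\rangle]$. This term can be negative, and it is cubic in the noise, whereas the useful term $\Delta^2$ is quartic. Replacing $\hat\Delta$ by $\hat T$ removes it.

**Lemma 1.** *If $n\ge3$ and $\mathbb E\|\xi\|^4<\infty$, then*

$$\mathbb E\langle\hat\mu-\mu,\hat T\hat\mu\rangle=\Delta^2-\frac{\operatorname{tr}\Sigma^2}{n^2},\qquad\mathbb E\langle\hat\mu-\mu,\hat s\rangle=\frac{\operatorname{Var}\|\xi\|^2-2\operatorname{tr}\Sigma^2}{n^3}.$$

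*Proof.* See Section B.2. ∎

The second identity is a Hilbert space form of a covariance formula for the $k$-statistics of Fisher (1930). The first is a finite-sample relative of the fact that $(\operatorname{tr}M)I-M$ is divergence-free when $M$ is a Hessian (Reilly, 1973). Together they give our first main result.

**Theorem 2.** *Assume $\sup_zk(z,z)\le1$. Let $n\ge3$, $d>1$ and $\eta=1-1/d$. The estimator*

$$\tilde\mu_\eta=\hat\mu-\frac\eta8\Big(\hat T\hat\mu+\frac\eta2\hat s\Big)$$

*satisfies $G(\tilde\mu_\eta,P)\ge\eta^2\Delta^2/16>0$ for every $P\in\mathcal P_d$.*

*Proof.* See Section B.3. ∎

Any bounded kernel can be rescaled to meet the assumption. For the Gaussian kernel on $\mathbb R^p$ and $1\le d<p$, Theorems 1 and 2 give a complete answer: **the empirical embedding is inadmissible on $\mathcal P_d$ if and only if $d>1$ and $n\ge3$.**

### 3.3 Matching the Oracle

The gain in Theorem 2 can be much smaller than $G^*$ when $\rho$ is small. To remedy this, we normalize the correction as James and Stein do. If $\hat\Delta=0$, let $\tilde\mu_*=\hat\mu$. Otherwise let

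$$Y=\frac{\hat T\hat\mu+\hat s}{\hat\Delta},\qquad Q=\max\{\|\hat\mu\|^2,\|Y\|^2,\hat\Delta\},\qquad\tilde\mu_*=\hat\mu-\frac{\hat\Delta}{Q}\,Y.\tag{3}$$

With $\hat\mu$ in place of $Y$, this would be a positive-part James–Stein rule. The estimator is a weighted sum of the $k(z_i,\cdot)$, and the weights can be computed from the Gram matrix in $O(n^2)$ operations.

**Theorem 3.** *There is a universal constant $C_0\ge1$ such that, for every kernel, every $n\ge3$ and every $P$ with $\mathbb E\,k(z,z)<\infty$,*

$$G(\tilde\mu_*,P)\ge\Big(1-\frac{C_0}{\sqrt{d(P)}}\Big)G^*(P).$$

*Proof.* See Section B.4. ∎

In particular, one estimator beats $\hat\mu$ at every distribution with $d(P)>C_0^2$. By taking the linear kernel, the theorem applies to any i.i.d. square-integrable vectors in a separable Hilbert space.

The leading constant $1$ is optimal. Take the linear kernel on $\mathbb R^p$ and $P=N(\mu,nI)$, so that $\Delta=d(P)=p$. Under the prior $\mu\sim N(0,I)$ the Bayes risk is $p/2$, so every estimator has average gain at most $p/2$. By Jensen's inequality, the average of $G^*$ exceeds $p/2$.

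For common kernels, including the Gaussian and Laplace kernels, the two estimators can be combined.

**Corollary 1.** *Assume $k\ge0$ and $k(z,z)=1$ for all $z$. Let $n\ge3$, $d>1$ and $\eta=1-1/d$. There is a universal $c_0>0$ such that, with $t=c_0\eta^2$, the estimator $(1-t)\tilde\mu_\eta+t\tilde\mu_*$ has gain at least $tG^*(P)/2$ at every $P\in\mathcal P_d$.*

*Proof.* See Section B.5. ∎

## 4 Extensions to Unbounded Kernels and Multiple Samples

Boundedness cannot be dropped from Theorem 2. For the linear kernel on $\mathbb R^2$, the class $\mathcal P_2$ contains all $N(\mu,I)$, and the sample mean is admissible for that family (Stein, 1956). So no estimator has positive gain throughout $\mathcal P_2$. For large samples, it is enough to exclude nearly planar distributions.

**Theorem 4.** *For every $\eta\in(0,1)$ there is $n_0$ with the following property. For every kernel and every $n\ge n_0$, some estimator has positive gain at all $P$ whose covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy*

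$$0<\lambda_1+\lambda_2\le(1-\eta)\operatorname{tr}\Sigma<\infty.$$

*Taking $\eta=1-2/d$, this covers $\mathcal P_d$ for every $d>2$.*

*Proof.* See Section B.6. ∎

The proof rests on an exact integration-by-parts identity that holds for all distributions. We obtain it by averaging the James–Stein vector field over the Bayesian bootstrap (Rubin, 1981) and using the derivative formula for simplex splines (Micchelli, 1980).

A large effective dimension can also come from embedding many distributions at once. Suppose that we have independent samples of a common size $n\ge3$ from $P_1,\dots,P_m$, with $m\ge2$. Stack the $i$-th features of all samples into a vector of $\mathcal H^m$. Estimate the component along constant sequences by its empirical mean, and apply (3) to the orthogonal component.

The covariance of the latter has trace $n\Delta_\circ$, where $\Delta_\circ=(1-1/m)\sum_j\Delta_j$, and norm at most $\max_j\|\Sigma_j\|$. By Theorem 3, the total risk falls by at least

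$$\Big(1-\frac{C_0}{\sqrt{d_\circ}}\Big)\frac{\Delta_\circ^2}{\Delta_\circ+\sum_j\|\mu_j-\bar\mu\|^2},\qquad d_\circ=\frac{n\Delta_\circ}{\max_j\|\Sigma_j\|},$$

where $\bar\mu$ is the average embedding. If the variances are comparable, $d_\circ$ grows at least linearly in $m$. Three observations per distribution then suffice to approach oracle shrinkage towards the average.

## 5 Future Work

Three questions remain. First, we have not optimized $C_0$, and we do not know whether the remainder in Theorem 3 can be reduced to $O(1/d)$. Second, the smallest possible $n_0$ in Theorem 4 is unknown. Third, our guarantees concern squared error in $\mathcal H$. Their effect on tests and predictors built from the embeddings remains to be studied, in theory and in experiments.

## A Measurability and Conventions

We assume that $\mathcal H$ is real and separable and that $\phi$ is measurable. Estimators are measurable maps into $\mathcal H$, and vector expectations are Bochner integrals. Since the loss is convex, randomization does not help.

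The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripts indicate any further dependence. We set $0/0=0$.

## B Proofs

### B.1 Theorem 1

Throughout, suppose that $\hat\mu-g$ has nonnegative gain on the class in question.

**Part (i).** Fix points $x_1,\dots,x_n$. For a probability vector $\pi$, put $\mu_\pi=\sum_j\pi_j\phi(x_j)$. For $\sigma\in[n]^n$, put $\pi^\sigma=\prod_i\pi_{\sigma_i}$ and $\hat\mu_\sigma=\frac1n\sum_i\phi(x_{\sigma_i})$. We claim that a function $f:[n]^n\to\mathcal H$ must vanish if

$$\sum_\sigma\pi^\sigma\big(\|f(\sigma)\|^2-2\langle\hat\mu_\sigma-\mu_\pi,f(\sigma)\rangle\big)\le0\quad\text{for all }\pi.\tag{4}$$

Otherwise, choose $\sigma$ with $f(\sigma)\ne0$ whose set $I$ of labels is smallest, and restrict $\pi$ to $I$. Every term with $f\ne0$ then uses all labels of $I$. Divide (4) by $\prod_{j\in I}\pi_j$ and integrate over the simplex on $I$.

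The weight of each such $\sigma$ is proportional to a Dirichlet density whose parameters are its label counts. Under this density $\mu_\pi$ has mean $\hat\mu_\sigma$. The inner products therefore integrate to zero, leaving a positive number. This contradiction proves the claim.

Applying the claim to finitely supported distributions gives $g\equiv0$, which proves admissibility on $\mathcal P_1$.

Now consider smooth densities. Nonnegative gain implies $\mathbb E\|g\|^2\le4\Delta$, so $g$ is locally square integrable. Let $(x_1,\dots,x_n)$ be a Lebesgue point of $g$. Let $\nu_j^\epsilon$ be a fixed smooth bump density rescaled to radius $\epsilon$ around $x_j$, and let $f_\epsilon(\sigma)$ be the mean of $g$ under $\bigotimes_i\nu^\epsilon_{\sigma_i}$.

Applying the bound on $\mathbb E\|g\|^2$ to $\frac1n\sum_j\nu_j^\epsilon$ shows that the second moments of $g$ under these products are bounded uniformly in $\epsilon$. Now use nonnegative gain at $\sum_j\pi_j\nu_j^\epsilon$. By continuity of $\phi$ and Jensen's inequality, $f_\epsilon$ satisfies (4) up to $o(1)$.

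A weak subsequential limit of $f_\epsilon$ satisfies (4) by lower semicontinuity of the norm, and so vanishes. Since $f_\epsilon(1,\dots,n)\to g(x_1,\dots,x_n)$, we get $g=0$ almost everywhere.

**Part (ii).** Fix $x\ne x'$. Form a weighted graph on the two cubes $x+\{0,s\}^p$ and $x'+\{0,s\}^p$. Give each cube edge weight $w_{uv}=1$, and add the edge $\{x,x'\}$ with weight $s^3$. For a vertex $u$, put

$$M_u=\sum_vw_{uv}\,(\phi(v)-\phi(u))^{\otimes2}.$$

The feature differences along the $p$ cube edges at $u$ have Gram matrix $2s^2I+O(s^4)$. Hence $\operatorname{tr}M_u/\|M_u\|\to p$ as $s\to0$. Fix $s$ so small that the cubes are disjoint and all these ratios exceed $d$.

Let $P_{u,\epsilon}$ put mass $\epsilon w_{uv}$ on each neighbour $v$, and the remaining mass on $u$. Its covariance is $\epsilon M_u+O(\epsilon^2)$, so it belongs to $\mathcal P_d$ for small $\epsilon>0$. Letting $\epsilon\to0$ in (1) gives $g(u,\dots,u)=0$. This settles $n=1$.

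For $n=2$, the terms of order $\epsilon$ give

$$\sum_vw_{uv}\Big(\|g(u,v)\|^2+\|g(v,u)\|^2-\langle\phi(v)-\phi(u),\,g(u,v)+g(v,u)\rangle\Big)\le0.$$

When we sum over $u$, the inner products cancel in pairs. Thus $g(x,x')=0$, and $g\equiv0$.

**Part (iii).** Here $g=\hat\alpha\hat\mu$. As above, nonnegative gain at all $P_{u,\epsilon}$ forces $g(u,\dots,u)=0$. The terms of order $\epsilon$ in (1) come from samples with one point at a neighbour $v$ and the others at $u$. For such a sample,

$$\langle\hat\mu-\phi(u),\hat\mu\rangle=-\frac{(n-2)(1-k(u,v))}{n^2}\le0,$$

while $\hat\alpha>0$ and $\hat\mu\ne0$. Each of these terms is strictly negative, a contradiction. ∎

### B.2 Lemma 1

We first record some algebra that is also used later. Put

$$a_i=\frac{X_i-\mu}{n},\qquad A=\sum_ia_i=\hat\mu-\mu,\qquad A_{-i}=A-a_i,$$

$$v_i=\|a_i\|^2,\qquad V=\sum_iv_i,\qquad o_i=\langle a_i,A_{-i}\rangle,\qquad O=\sum_io_i.$$

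Let $\Pi_i$ be the orthogonal projection onto $a_i^\perp$. Since $y_i=na_i-A$, we have $(n-1)\hat C=n\sum_ia_i\otimes a_i-A\otimes A$. Consequently,

$$\|A\|^2=V+O,\qquad\hat\Delta=V-\frac O{n-1},\qquad\hat TA=\frac n{n-1}\sum_iv_i\Pi_iA_{-i}.\tag{5}$$

Moreover, $\langle y_i,A\rangle=n(v_i+o_i)-\|A\|^2$ and $\|y_i\|^2=n(n-2)v_i-2no_i+\|A\|^2$. Using $\sum_iy_i=0$, we obtain

$$\hat s=\hat CA-h,\qquad h=\frac n{(n-1)(n-2)}\sum_io_iy_i.\tag{6}$$

The variables $\langle a_i,a_j\rangle$, $i<j$, are centred and uncorrelated. With second moments alone, this gives

$$\mathbb EV=\Delta,\qquad\tau:=\mathbb E\sum_io_i^2=\frac{(n-1)\operatorname{tr}\Sigma^2}{n^3},\qquad\mathbb EO^2=2\tau.\tag{7}$$

Now assume a fourth moment. Then $\mathbb E[v_lo_i]=0$ for all $l,i$, since each summand is linear in some centred $a_j$ with $j\ne l$. By (5), $\mathbb E\hat TA=0$ and

$$\mathbb E\langle A,\hat TA\rangle=\frac n{n-1}\sum_i\mathbb E\big[v_i\|A_{-i}\|^2-o_i^2\big]=\Delta^2-\frac{\operatorname{tr}\Sigma^2}{n^2}.$$

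As $\hat\mu=\mu+A$, this proves the first identity. For the second,

$$\mathbb E\langle A,\hat CA\rangle=\frac{\mathbb E\big[n\sum_i(v_i+o_i)^2-(V+O)^2\big]}{n-1}=\operatorname{Var}V+\frac{n-2}{n-1}\tau,$$

$$\mathbb E\langle A,h\rangle=\frac{n\,\mathbb E\big[n\sum_io_i(v_i+o_i)-O(V+O)\big]}{(n-1)(n-2)}=\frac{n\tau}{n-1}.$$

Subtract, and use $\operatorname{Var}V=n^{-3}\operatorname{Var}\|\xi\|^2$. ∎

### B.3 Theorem 2

Let $f=\hat T\hat\mu+\frac\eta2\hat s$. Since $\|\hat\mu\|\le1$ and $\|y_i\|\le2$, we have $\|\hat T\hat\mu\|\le\hat\Delta$ and $\|\hat s\|\le2\hat\Delta$. Thus $\|f\|\le2\hat\Delta$.

On $\mathcal P_d$ we have $\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma\le(1-\eta)n^2\Delta^2$. By (5) and (7),

$$\mathbb E\hat\Delta^2=\Delta^2+\operatorname{Var}V+\frac{2\tau}{(n-1)^2}\le\frac43\Delta^2+\operatorname{Var}V.$$

Lemma 1 then gives

$$\mathbb E\langle A,f\rangle\ge\eta\Delta^2+\frac\eta2\Big(\operatorname{Var}V-\frac23\Delta^2\Big)\ge\frac\eta2\,\mathbb E\hat\Delta^2.$$

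By (1) with $g=\eta f/8$, the gain is at least $(\eta^2/8-\eta^2/16)\,\mathbb E\hat\Delta^2\ge\eta^2\Delta^2/16$. ∎

### B.4 Theorem 3

The case $\Delta=0$ is trivial, so assume $\Delta>0$. Put $\epsilon=d(P)^{-1/2}\le1$ and $e=\mu/\rho$, with $e=0$ if $\mu=0$. All errors will be controlled by the variable $\omega\ge0$ defined by

$$\omega^2=O^2+\sum_io_i^2+\sum_iv_i\langle A_{-i},\Pi_ie\rangle^2.$$

The vector $A_{-i}$ is centred and independent of $a_i$, and its covariance has norm at most $\epsilon^2\Delta$. Each of the two sums therefore has mean at most $\epsilon^2\Delta^2$. With (7), this gives

$$\mathbb E\omega^2\le4\epsilon^2\Delta^2.\tag{8}$$

Let $B=\langle A,\hat T\mu\rangle$. By (5) and independence, $B$ is integrable and $\mathbb EB=0$. Equations (5) and (6) and the Cauchy–Schwarz inequality yield

$$\big|\|A\|^2-V\big|\le\omega,\quad|\hat\Delta-V|\le\frac\omega2,\quad\|h\|\le4\omega\hat\Delta^{1/2},\quad|B|\le\frac32\rho\,\omega\sqrt V.\tag{9}$$

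Write

$$S=V+\omega,\qquad W=\rho^2+S,\qquad Q_1=\rho^2+V+2|\langle\mu,A\rangle|\le2W.$$

Let $g=\hat\mu-\tilde\mu_*$ and $\Phi=2\langle A,g\rangle-\|g\|^2$, so that the gain is $\mathbb E\Phi$. We prove two inequalities for every sample:

$$\Phi\ge\frac{V^2}{Q_1}-C\omega,\tag{10}$$

$$\Phi\ge\frac{V^2}{Q_1}+\frac{2B}{\rho^2}-\frac{C\omega S}{\rho\sqrt W}\qquad\text{if }\rho>0.\tag{11}$$

**Case 1: $7\omega>\rho^2+V$.** Here $W\le8\omega$. By (3), $\|g\|^2\le\hat\Delta\le S$, so $|\Phi|\le3S$. Also $V^2/Q_1\le V$. This gives (10).

Both $\omega$ and $|B|/\rho^2$ are at most $C\omega^{3/2}/\rho\le C\omega S/(\rho\sqrt W)$. This gives (11).

**Case 2: $7\omega\le\rho^2+V$.** Here $Q_1\ge7W/8$. An error of order $\omega S/W$ is acceptable in both (10) and (11), and

$$V\le\omega\quad\Longrightarrow\quad V^2/Q_1\le C\omega S/W.\tag{12}$$

If $\hat\Delta=0$, then $\Phi=B=0$ and $V\le\omega$, so (12) suffices. Assume from now on that $\hat\Delta>0$.

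We first locate $Q$. We have $\rho^2\le2Q+2\|A\|^2$ and $V\le Q+\omega/2$. Hence $\rho^2+V\le5Q+\frac72\omega$, which implies $Q\ge W/12$.

From (2), $\|\hat s\|\le3\hat\Delta^{3/2}$. Therefore $\|\hat\mu\|\le\sqrt Q\le\|\hat\mu\|+3\hat\Delta^{1/2}$, and $|\sqrt Q-\rho|\le4\sqrt S$. In summary,

$$Q\ge W/12,\qquad|Q-\rho^2|\le C\sqrt{SW}.\tag{13}$$

By (6), $\hat\Delta Y=\hat T\mu+\hat\Delta A-h$. Since $\|Y\|^2\le Q$, the bounds (9) and (13) give

$$\Phi\ge\frac{2B+2\hat\Delta\|A\|^2-2\langle A,h\rangle-\hat\Delta^2}{Q}\ge\frac{V^2+2B}Q-\frac{C\omega S}W.\tag{14}$$

Next we show that

$$\frac{V^2}Q\ge\frac{V^2}{Q_1}-\frac{C\omega S}W.\tag{15}$$

By (12) we may assume $V>\omega$. Then $\hat\Delta\ge V/2$ and $\|h\|/\hat\Delta\le C\omega/\sqrt V$. Since $\|\hat T\mu\|\le\hat\Delta\rho$,

$$\big\|\hat T\mu/\hat\Delta+A\big\|^2\le\rho^2+\|A\|^2+2B/\hat\Delta\le\rho^2+V+C\omega\sqrt{W/V}.$$

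The vector on the left has norm at most $2\sqrt W$. Subtracting $h/\hat\Delta$ from it gives $\|Y\|^2\le\rho^2+V+C\omega\sqrt{W/V}$.

Both $\|\hat\mu\|^2$ and $\hat\Delta$ are at most $Q_1+\omega$. Thus $Q-Q_1\le C\omega\sqrt{W/V}$, and

$$\frac{V^2(Q-Q_1)}{QQ_1}\le C\omega\Big(\frac VW\Big)^{3/2}\le\frac{C\omega S}W.$$

This proves (15). Finally, (9) and (13) give

$$\frac{|B|}Q\le C\omega,\qquad\Big|\frac BQ-\frac B{\rho^2}\Big|=\frac{|B|\,|Q-\rho^2|}{Q\rho^2}\le\frac{C\omega S}{\rho\sqrt W}.$$

Together with (14) and (15), these prove (10) and (11).

**Taking expectations.** We have $\mathbb EQ_1\le\rho^2+\Delta+2\epsilon\rho\sqrt\Delta\le(1+\epsilon)(\rho^2+\Delta)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{V^2}{Q_1}\ge\frac{\Delta^2}{\mathbb EQ_1}\ge(1-\epsilon)G^*.$$

If $\rho^2\le\Delta$, then $\Delta\le2G^*$. In this case (8) and (10) give $\mathbb E\Phi\ge(1-C\epsilon)G^*$.

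If $\rho^2>\Delta$, we use (11). Since $W\ge\rho^2$ and $Q_1\le2W$, Young's inequality gives

$$\frac{C\omega S}{\rho\sqrt W}\le\epsilon\frac{V^2}{Q_1}+\frac{C'\omega^2}{\epsilon\rho^2}$$

for a universal $C'$. Using $\mathbb EB=0$, (8) and $\Delta^2/\rho^2\le2G^*$, we conclude that

$$\mathbb E\Phi\ge(1-\epsilon)^2G^*-C\epsilon\Delta^2/\rho^2\ge(1-C\epsilon)G^*.\qquad∎$$

### B.5 Corollary 1

Here $0\le k\le1$ and $\operatorname{tr}\Sigma=1-\rho^2$. For independent $z,z'\sim P$,

$$\|\Sigma\|^2\le\|\mathbb E\,X_1\otimes X_1\|_{\rm HS}^2=\mathbb E\,k(z,z')^2\le\mathbb E\,k(z,z')=\rho^2.$$

Thus $d(P)\ge(1-\rho^2)/\rho$. Put $\rho_0=1/(8C_0^2)$ and $t=\eta^2\rho_0^2/(64C_0)$. The gain is a concave function of the estimator.

If $d(P)\ge4C_0^2$, Theorems 2 and 3 give gain at least $tG^*/2$. Otherwise $\rho\ge\rho_0$, so $\Delta^2\ge\rho_0^2G^*$. The gain is then at least $(\eta^2\rho_0^2/32-tC_0)G^*\ge tG^*/2$. ∎

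### B.6 Theorem 4

Let $n\ge100$ and $N=n+1$. For a list of $n$ or $N$ vectors $X_j$ with mean $m$, put

$$b_j=\frac{X_j-m}n,\qquad D=\sum_jb_j\otimes b_j,\qquad U=\operatorname{tr}D,\qquad Z=\sum_jw_jX_j,$$

where $w$ is uniform on the probability simplex. Write $\mathcal T(M)=(\operatorname{tr}M)I-M$ and $\varphi(m,U)=\sqrt U/(\|m\|^2+nU)$. For the observed list of $n$ features, define

$$g_1=\mathbb E_w\frac{\mathcal T(D)Z}{\|Z\|^2},\qquad g_2=\varphi(m,U)\,\Psi,\qquad\Psi=\sum_j\|b_j\|b_j.$$

The estimator is $\hat\mu-\beta(g_1+g_2)$, for a small $\beta=\beta(n,\eta)>0$.

**Step 1: size of the corrections.** For $n$ points, $D=\frac1n\sum_{i<j}u_{ij}\otimes u_{ij}$ with $u_{ij}=b_i-b_j$. The operator $\mathcal T(u\otimes u)$ equals $\|u\|^2\Pi_u$, where $\Pi_u$ projects onto $u^\perp$.

Given the weights other than $w_i,w_j$, the vector $Z$ is uniform on a segment parallel to $u_{ij}$ of length $n(w_i+w_j)\|u_{ij}\|$. The integral of $\|\Pi_uz\|/\|z\|^2$ along any line parallel to $u$ is at most $\pi$. Also $\mathbb E_w(w_i+w_j)^{-1}=n-1$. Hence

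$$\mathbb E_w\frac{\|\mathcal T(D)Z\|}{\|Z\|^2}\le\frac\pi n\sum_{i<j}\|u_{ij}\|\le\pi\sqrt{nU}.\tag{16}$$

If $\|m\|\ge2n\sqrt U$, then $\|Z\|\ge\|m\|/2$, and the left side is at most $2U/\|m\|$. Since also $\|\Psi\|\le U$,

$$\|g_1+g_2\|^2\le C_n\frac{U^2}{\|m\|^2+U}.\tag{17}$$

**Step 2: adding a point.** From now on, $m,b_j,D,U,\Psi$ and $Z$ refer to $N$ i.i.d. features. A superscript $(i)$ denotes a quantity computed after deleting $X_i$. Then

$$m^{(i)}=m-b_i,\qquad b_j^{(i)}=b_j+b_i/n,\qquad D^{(i)}=D-\tfrac Nn\,b_i\otimes b_i.$$

Let $g$ be a square-integrable symmetric statistic of $n$ points. The vector $X_i$ is independent of $g^{(i)}$, and $m^{(i)}-X_i=-Nb_i$. Averaging over $i$ gives

$$\mathbb E\langle\hat\mu-\mu,g\rangle=\mathbb E\,\mathcal Sg,\qquad\mathcal Sg:=-\sum_i\langle b_i,g^{(i)}\rangle.\tag{18}$$

Put $R=\|m\|^2+nU$. Since $U^{(i)}\le U$ and $\|m\|^2\le2\|m^{(i)}\|^2+2U$, the bound (17) implies

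$$\mathbb E\|g_1+g_2\|^2\le C_n\,\mathbb E[U^2/R].\tag{19}$$

**Step 3: integration by parts for $g_1$.** Fix $\delta>0$. Let $F(z)=z/(\|z\|^2+\delta)$, $F^{(i)}=\mathbb E_wF(Z^{(i)})$ and $J=\mathbb E_w\nabla F(Z)$. The divergence theorem on the $n$-dimensional simplex gives

$$J(X_j-X_i)=n\big(F^{(i)}-F^{(j)}\big).$$

Thus $F^{(i)}+Jb_i$ does not depend on $i$. Moreover $\mathcal T(D^{(i)})b_i=\mathcal T(D)b_i$ and $\sum_ib_i=0$. We obtain the identity

$$-\sum_i\langle b_i,\mathcal T(D^{(i)})F^{(i)}\rangle=\operatorname{tr}\big(JD\,\mathcal T(D)\big).\tag{20}$$

Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $D$, and put $r=U-\ell_1-\ell_2$. The positive operator $M=D\mathcal T(D)$ has eigenvalues $\ell_j(U-\ell_j)$. For every $j$,

$$\operatorname{tr}M-2\ell_j(U-\ell_j)=\sum_{i\ne j}\ell_i(U-\ell_i-\ell_j)\ge r^2.$$

Therefore $\operatorname{tr}(\nabla F(z)M)\ge(\operatorname{tr}M-2\|M\|)/(\|z\|^2+\delta)\ge r^2/(\|z\|^2+\delta)$.

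Now $\mathbb E_w\|Z\|^2=\|m\|^2+n^2U/(N(N+1))\le R$. Apply Jensen's inequality to (20), and let $\delta\to0$ using the domination (16). This gives

$$\mathcal Sg_1\ge r^2/R.\tag{21}$$

**Step 4: the contribution of $g_2$.** Assume $U>0$, since otherwise all terms vanish. Put $K=\sum_j\|b_j\|^3$ and $\varphi=\varphi(m,U)$.

Adding a vector $e$ to $b$ changes $\|b\|b$ by at most $2\|b\|\|e\|+\|e\|^2$ in norm. Hence $\Psi^{(i)}$ differs from $\Psi-\|b_i\|b_i$ by at most $3\|b_i\|\sqrt{U/n}$, and

$$-\sum_i\langle b_i,\Psi^{(i)}\rangle\ge K-3U^{3/2}/\sqrt n.$$

Since $\|\nabla_m\log\varphi\|\le(nU)^{-1/2}$,

$$|\varphi(m^{(i)},U)-\varphi|\le2\varphi\|b_i\|/\sqrt{nU}\le\varphi/5.$$

Since $|\partial\log\varphi/\partial\log U|\le1/2$,

$$U^{(i)}\big|\varphi(m^{(i)},U^{(i)})-\varphi(m^{(i)},U)\big|\le\tfrac65\varphi\Big(\sqrt{UU^{(i)}}-U^{(i)}\Big)\le\tfrac34\varphi\|b_i\|^2.$$

Combining these three bounds with $\|\Psi^{(i)}\|\le U^{(i)}\le U$ yields

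$$\mathcal Sg_2\ge\frac{\sqrt U K}{4R}-\frac{5U^2}{\sqrt n\,R}.\tag{22}$$

**Step 5: comparing expectations.** Put

$$\Lambda=\mathbb E\frac{r^2+\sqrt UK}{R},\qquad\Gamma=\frac{\Delta^2}{\rho^2+n\Delta}>0.$$

We show that, for $n$ large in terms of $\eta$,

$$\mathbb E[U^2/R]\le2\Lambda+C\Gamma,\qquad\Lambda\ge c_\eta\Gamma.\tag{23}$$

Use $a_j=(X_j-\mu)/n$ and the symbols $v_j,V,A,O$ of Section B.2, now summing over $N$ points. Then $b_j=a_j-A/N$, $\|m-\mu\|\le\|A\|$ and $U\le V$.

For the first inequality, let $\Omega^2=\sum_{i\ne j}v_iv_j+O^2$, so that $\mathbb E\Omega^2\le C\Delta^2$.

- If $V>10\Omega$, then $\max_jv_j\ge0.99V$ and $\|A\|^2\le1.1V$. Hence $\max_j\|b_j\|\ge0.9\sqrt V$, and $U^2\le2\sqrt UK$.
- If $V\le10\Omega$, then $U^2/R\le10\Omega/n$. Also $U^2/R\le C\Omega^2/\rho^2$ when $\rho>0$, because either $\|m\|\ge\rho/2$ or $\rho^2\le4\|A\|^2\le44\Omega$.

The second event contributes at most $C\min\{\Delta/n,\Delta^2/\rho^2\}\le C\Gamma$ to the expectation. This proves the first inequality.

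For the second inequality, let $t$ be a sufficiently small universal multiple of $\eta$, and assume $n\ge10/t$. Call $j$ *large* if $v_j>t^2\Delta$.

Suppose first that $\sum_j\mathbb E[v_j\mathbf 1_{j\text{ large}}]>t\Delta$. The event that $V-v_j\le4\Delta$ and $\|A_{-j}\|^2\le4\Delta$ is independent of $a_j$, and has probability at least $1/2$. On this event, if $j$ is large, then

$$\|b_j\|^2\ge v_j/4,\qquad R\le C(\rho^2+n\Delta)\frac{v_j}{t^2\Delta}.$$

Since $\sqrt UK\ge\sum_j\|b_j\|^4$, we get $\Lambda\ge ct^3\Gamma$.

Suppose instead that $\sum_j\mathbb E[v_j\mathbf 1_{j\text{ large}}]\le t\Delta$. Split $\sum_ja_j\otimes a_j$ and its trace into the large terms and the others. Bound the large terms by their first moments. Bound the others by their variances, in Hilbert–Schmidt norm for the operator, which sum to at most $2t^2\Delta^2$. Since $D=\sum_ja_j\otimes a_j-A\otimes A/N$, this gives

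$$\mathbb E\big(\|D-\Sigma/n\|+|U-\Delta|\big)\le C(t+1/n)\Delta.$$

By Weyl's inequality and the hypothesis, $r\ge\eta\Delta-|U-\Delta|-2\|D-\Sigma/n\|$. By Markov's inequality, with probability at least $1/2$ we have $r\ge\eta\Delta/2$, $U\le2\Delta$ and $\|A\|^2\le8\Delta$ together. Hence $\Lambda\ge c\eta^2\Gamma$, which completes (23).

**Conclusion.** By (23), $\mathbb E[U^2/R]\le C_\eta\Lambda$, where $C_\eta$ does not depend on $n$. Equations (18), (21) and (22) give

$$\mathbb E\langle\hat\mu-\mu,g_1+g_2\rangle\ge\Big(\frac14-\frac{5C_\eta}{\sqrt n}\Big)\Lambda\ge\frac\Lambda8$$

for $n\ge n_0(\eta)$. By (19), $\mathbb E\|g_1+g_2\|^2\le C_nC_\eta\Lambda$. With $\beta=1/(8C_nC_\eta)$, the gain (1) is at least $\beta\Lambda/8>0$. ∎
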